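# Simultaneous Blind Signal Extraction From One Scalar Inequality: A Short Proof, Ties, and Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Cruces-Alvarez, Cichocki, and Amari on the simultaneous blind extraction of $P$ out of $N$ independent sources. The original proof relies on the spectral theorem, Schur's majorization theorem, and Poincaré's separation theorem. We replace all three by one scalar inequality, which is averaged over the squared entries of the global transfer matrix. This single average yields the maximum of the contrast, the extraction of the sources, and their ordering, under the original hypotheses. We also describe all the maxima in the presence of ties and bound the residual interference with the best possible constant.**

***Index Terms*—Blind signal extraction, contrast functions, dual potentials, independent component analysis, projection pursuit.**

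## I. Introduction

BLIND signal extraction (BSE) seeks a prescribed number $P$ of the $N$ independent sources hidden in a linear mixture. The case $P=N$ is known as blind signal separation (BSS). Both problems are usually solved by maximizing a contrast function, so one must first prove that the global maxima of that function are the desired sources.

Criteria for one output go back to the work of Donoho on deconvolution [1] and of Huber on projection pursuit [2]. Comon developed contrasts for complete separation [3], and Moreau and Thirion-Moreau later allowed the outputs to be treated unequally [4]. In 2004, Cruces-Alvarez, Cichocki, and Amari proved a theorem that covers every $P$, arbitrary positive weights, and every index with a certain convexity property [5, Th. 1]. Subsequent results for particular indexes include weighted kurtoses [6], combinations of third- and fourth-order cumulants [7], and the Wasserstein distance to the Gaussian law [8].

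With equal weights and $P=N$, the proof takes only a few lines (see, e.g., [8, Cor. 2]). The general proof in [5, App. C] is considerably heavier, since it passes through the eigenvalues of an auxiliary matrix. The purpose of this paper is to show that the short argument also proves the general theorem, once the indexes of the sources are replaced by suitable numbers. The device is a classical one from linear programming duality [9], [10]. Our contribution is the explicit choice of these numbers for BSE, which settles the bound and its equality cases together.

Section II fixes the model. Section III explains the obstacle to the short argument and how to remove it. Section IV states the theorem and compares the available proofs. Section V gives the stability bounds, Section VI a numerical example, and Section VII the conclusions. The proofs are in the Appendix and use no outside result.

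## II. Signal Model and Notation

Let $\mathbf S=[S_1,\ldots,S_N]^T$ be a vector of independent real sources with zero mean and unit variance. After prewhitening, one observes $\mathbf X=\mathbf{AS}$, with $\mathbf A$ orthogonal. A $P\times N$ matrix $\mathbf U$ produces the outputs

$$\mathbf Y=\mathbf{UX}=\mathbf{GS},\qquad \mathbf G=\mathbf{UA}.\tag{1}$$

The constraint $\mathrm{Cov}(\mathbf Y)=\mathbf I_P$ says that $\mathbf G$ has orthonormal rows, and every such $\mathbf G$ can be reached. Consequently,

$$\sum_{j=1}^N G_{ij}^2=1,\qquad \sum_{i=1}^P G_{ij}^2\le 1.\tag{2}$$

The second relation holds because its left side is the squared length of the projection of the $j$th coordinate vector onto the row space of $\mathbf G$.

The outputs are scored by a real functional $\psi(\cdot)$, and we write $\lambda_j=\psi(S_j)$ for the index of the $j$th source. The following are the hypotheses of [5].

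*Property 1:* If $Y=\sum_j g_jS_j$ and $\sum_j g_j^2=1$, then

$$\psi(Y)\le\sum_{j=1}^N g_j^2\lambda_j.\tag{3}$$

When $\psi(Y)>0$, equality holds exactly when $Y$ extracts a source, i.e., $Y=\pm S_j$ for some $j$.

*Property 2:* The functional is nonnegative and vanishes on Gaussian variables.

Given weights $d_1\ge\cdots\ge d_P>0$, and with the sources labeled so that $\lambda_1\ge\cdots\ge\lambda_N$, we set

$$\Psi(\mathbf Y)=\sum_{i=1}^P d_i\psi(Y_i),\qquad \Psi^*=\sum_{i=1}^P d_i\lambda_i.\tag{4}$$

Throughout, $i$ ranges over $1,\ldots,P$ and $j$ over $1,\ldots,N$. Sources are only identified up to their signs, and uniqueness is understood in this sense.

## III. Can the Short Argument for BSS Be Kept for BSE?

For unit weights, adding (3) over the outputs and using (2) gives

$$\sum_i\psi(Y_i)\le\sum_j\lambda_j\sum_iG_{ij}^2\le\sum_j\lambda_j.\tag{5}$$

This bound is attained when $P=N$, or when all the discarded sources have index zero. In general there are two obstacles. The discarded sources contribute to the right side of (5), and unequal weights prevent the column sums in (2) from appearing at all.

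Both obstacles disappear if we can find nonnegative numbers $v_j$ that vanish for the discarded sources and satisfy

$$d_i(\lambda_j-\lambda_i)\le v_j-v_i\qquad\text{for all }i,j.\tag{6}$$

The right side of (6) no longer couples an output with a source, so it can be summed exactly as in (5).

The trapezoidal rule supplies such numbers. For $1\le k<N$, let

$$\delta_k=\lambda_k-\lambda_{k+1},\qquad m_k=\begin{cases}(d_k+d_{k+1})/2,&k<P\\ 0,&k\ge P\end{cases}\tag{7}$$

and define

$$v_j=\sum_{k=j}^{N-1}m_k\delta_k,\tag{8}$$

where an empty sum is zero. Geometrically, the points $(\lambda_j,v_j)$ lie on a convex polygonal line which is flat over the discarded sources. Inequality (6) says that this polygon has a supporting line of slope $d_i$ at its $i$th vertex.

## IV. Extraction of the $P$ Leading Sources

### A. The Contrast Theorem

The following is the result of [5] in its full generality. It is proved in Appendix A.

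*Theorem 1:* Let $\psi(\cdot)$ have Properties 1 and 2, let $d_1\ge\cdots\ge d_P>0$, and suppose that

$$\lambda_1\ge\cdots\ge\lambda_P>\lambda_{P+1}\ge\cdots\ge\lambda_N,\qquad\lambda_P\ne0,\tag{9}$$

where the strict inequality is omitted if $P=N$. Then $\Psi$ is a contrast for the extraction of the first $P$ sources. That is, its maximum subject to $\mathrm{Cov}(\mathbf Y)=\mathbf I_P$ is $\Psi^*$, and every global maximum has the form

$$Y_i=\pm S_{\pi(i)},\qquad i=1,\ldots,P,\tag{10}$$

for a permutation $\pi$ of $\{1,\ldots,P\}$. If also $\lambda_1>\cdots>\lambda_P$ and $d_1>\cdots>d_P$, then $\mathbf Y=[S_1,\ldots,S_P]^T$ is the only global maximum, up to signs.

Additional maxima can arise from equal weights as well as from equal indexes. The next corollary, proved in Appendix B, accounts for both.

*Corollary 1:* Under the hypotheses of Theorem 1, and if $\psi(-Y)=\psi(Y)$, the global maxima are exactly the vectors (10) for which $\lambda_{\pi(i)}\ge\lambda_{\pi(l)}$ whenever $d_i>d_l$.

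### B. Relation to Earlier Arguments

After Property 1 has been applied, the value of the maximum follows from

$$\sum_{i,j}d_i\lambda_jG_{ij}^2\le\sum_i d_i\lambda_i.\tag{11}$$

This is a classical weighted form of Fan's maximum principle [11], and it is closely related to von Neumann's trace inequality [12]. Three established routes lead to it.

1) *Eigenvalues.* The proof in [5] diagonalizes $\mathbf G\,\mathrm{diag}(\lambda_1,\ldots,\lambda_N)\,\mathbf G^T$, applies Schur's theorem, sums by parts, and applies Poincaré's theorem. It must then identify the subspaces for which the eigenvalue bounds are attained.

2) *Permutations.* One completes $(G_{ij}^2)$ to a doubly stochastic matrix, decomposes it by Birkhoff's theorem, and applies the rearrangement inequality to each permutation.

3) *Partial sums.* One first proves a family of inequalities, either Fan's bound for each group of leading rows or a bound for each leading block of $(G_{ij}^2)$ (cf. [13]). These are recombined through summation by parts, and the equality case is traced back through the family.

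The third route can be made elementary, and it is the closest competitor to the present proof. Our argument dispenses with its family of intermediate bounds on $\mathbf G$ and with their recombination. The ordering of the weights and indexes is used to verify (6), which does not involve $\mathbf G$, and the matrix then enters through a single sum. The equality case is read entry by entry: at a maximum, $G_{ij}$ vanishes wherever (6) is strict. Some use of the ordering is unavoidable, since (11) reduces to the rearrangement inequality when $\mathbf G$ is a permutation matrix.

*Remark:* The $v_j$ are dual potentials for the problem of assigning sources to outputs, in the sense of [9] and [10, Prop. 1.7]. Obtaining potentials from a convex function with prescribed slopes is the idea behind Young's inequality and Rockafellar's construction [14]. We claim no novelty for these ideas or for (11). Two details adapt them to Theorem 1: the zero slopes in (7) exclude the unwanted sources, and the midpoint slopes force the order of the wanted ones.

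## V. Stability of the Global Maximum

The slack in (6),

$$c_{ij}=v_j-v_i-d_i(\lambda_j-\lambda_i),\tag{12}$$

measures the cost of letting source $j$ into output $i$. Keeping it in the proof gives a quantitative result, established in Appendix C.

*Theorem 2:* Assume the hypotheses of Theorem 1, with $N\ge2$. Put $\gamma_k=(d_k-d_{k+1})\delta_k/2$ for $k<P$ and, if $P<N$, put $\gamma_P=d_P\delta_P$. Let $\gamma$ be the least of these numbers. Whenever $\mathrm{Cov}(\mathbf Y)=\mathbf I_P$,

$$\Psi^*-\Psi(\mathbf Y)\ge\gamma\sum_i\sum_{j\ne i}G_{ij}^2\tag{13}$$

and, if $P<N$,

$$\Psi^*-\Psi(\mathbf Y)\ge\gamma_P\sum_i\sum_{j>P}G_{ij}^2.\tag{14}$$

Neither constant can be increased for any admissible functional, sources, and weights.

The sum in (13) is the total interference power at the outputs. The sum in (14) is the part due to the unwanted sources, and its constant remains positive when there are ties among the first $P$ weights or indexes. For equal weights, (14) is the counterpart of known bounds for nearly optimal eigenspaces [15], [16].

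## VI. A Numerical Example

Consider the nine sources of the first experiment in [5], and let $\psi$ be the absolute kurtosis. We take $P=3$ and choose the weights $(3,2,1)$, so that $\Psi^*=21.6$. Table I lists the quantities of the proof.

TABLE I. Potentials and Slacks for Nine Sources

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\lambda_j$ | 4.2 | 3.5 | 2 | 1.9 | 1.6 | 1 | 1 | 0.05 | 0.01 |
| $v_j$ | 4 | 2.25 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $c_{1j}$ | **0** | 0.35 | 2.6 | 2.9 | 3.8 | 5.6 | 5.6 | 8.45 | 8.57 |
| $c_{2j}$ | 0.35 | **0** | 0.75 | 0.95 | 1.55 | 2.75 | 2.75 | 4.65 | 4.73 |
| $c_{3j}$ | 1.8 | 0.75 | **0** | 0.1 | 0.4 | 1 | 1 | 1.95 | 1.99 |

The slacks vanish only on the diagonal, which certifies that the ordered extraction is the unique maximum. The smallest positive slack is $\gamma=0.1$, and it corresponds to recovering the fourth source in place of the third.

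## VII. Conclusion

The contrast theorem for simultaneous extraction follows from the same summation that justifies complete separation with equal weights. The only additional ingredient is the scalar inequality (6). The pairs for which it is strict exclude the unwanted sources and fix the order of the others, and its slack gives optimal bounds on the interference.

## Appendix

### A. Proof of Theorem 1

By (7) and (8), $v_j\ge0$ for all $j$, and $v_j=0$ for $j\ge P$. Since the weights are nonincreasing, $m_k\ge d_i$ for $k<i$ and $m_k\le d_i$ for $k\ge i$. Expanding $v_j-v_i$ and $\lambda_j-\lambda_i$ over the gaps between $i$ and $j$, we obtain

$$c_{ij}=v_j-v_i-d_i(\lambda_j-\lambda_i)=\sum_{k=\min(i,j)}^{\max(i,j)-1}|m_k-d_i|\,\delta_k\ \ge0,\tag{15}$$

which is (6). Therefore

$$\begin{aligned}\Psi(\mathbf Y)-\Psi^*&\overset{(a)}{\le}\sum_{i,j}G_{ij}^2\,d_i(\lambda_j-\lambda_i)\\ &\overset{(b)}{\le}\sum_{i,j}G_{ij}^2\,(v_j-v_i)\\ &\overset{(c)}{\le}\sum_{j=1}^Nv_j-\sum_{i=1}^Pv_i=0.\end{aligned}\tag{16}$$

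Here (a) is Property 1 together with the row sums in (2), (b) is (15), and (c) follows from (2) and $v_j\ge0$. The value $\Psi^*$ is attained at $\mathbf G=[\mathbf I_P,\mathbf 0]$, so it is the maximum.

At any global maximum, (a) and (b) are equalities. Hence every output satisfies (3) with equality, and $G_{ij}=0$ whenever $c_{ij}>0$. For $j>P$, the term $k=P$ of (15) is $d_i\delta_P>0$, so $G_{ij}=0$. It follows that

$$\psi(Y_i)=\sum_{j\le P}G_{ij}^2\lambda_j\ge\lambda_P>0,$$

and Property 1 gives $Y_i=\pm S_{\pi(i)}$ with $\pi(i)\le P$. The outputs are uncorrelated, so $\pi$ is a permutation.

Finally, let the weights and the first $P$ indexes be strictly decreasing. For $k<P$, we have $\delta_k>0$, and $m_k$ lies strictly between two consecutive weights, so $m_k\ne d_i$. Thus $c_{ij}>0$ for every $j\le P$ with $j\ne i$, and $\pi$ is the identity. ∎

### B. Proof of Corollary 1

Every maximum has the form (10). If $d_i>d_l$ and $\lambda_{\pi(i)}<\lambda_{\pi(l)}$, exchanging the outputs $i$ and $l$ increases $\Psi$ by $(d_i-d_l)(\lambda_{\pi(l)}-\lambda_{\pi(i)})>0$. The stated condition is therefore necessary.

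Conversely, suppose that it holds, and sort the outputs by decreasing index within each group of equal weights. This leaves $\Psi$ unchanged and makes the whole list of output indexes nonincreasing. The list is then $\lambda_1,\ldots,\lambda_P$, so $\Psi(\mathbf Y)=\Psi^*$. ∎

### C. Proof of Theorem 2

Retaining the slack of step (b) in (16) gives

$$\Psi^*-\Psi(\mathbf Y)\ge\sum_{i,j}c_{ij}G_{ij}^2.\tag{17}$$

For $k<P$, no weight lies strictly between $d_{k+1}$ and $d_k$, so $|m_k-d_i|\ge(d_k-d_{k+1})/2$. For $k=P<N$, we have $|m_k-d_i|=d_i\ge d_P$. Hence a term of (15) with $k\le P$ is at least $\gamma_k$. Taking $k=\min(i,j)$ shows that $c_{ij}\ge\gamma$ for $j\ne i$, and taking $k=P$ shows that $c_{ij}\ge\gamma_P$ for $j>P$. Substitution in (17) proves (13) and (14).

For optimality, start from $\mathbf Y=[S_1,\ldots,S_P]^T$. Exchanging $S_k$ and $S_{k+1}$, with $k<P$, lowers $\Psi$ by $2\gamma_k$ and makes the sum in (13) equal to $2$. If $P<N$, replacing $S_P$ by $S_{P+1}$ lowers $\Psi$ by $\gamma_P$ and makes the sums in (13) and (14) equal to $1$. Thus each bound is attained with a nonzero sum. ∎
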